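# Timing the Leverage Effect: Optimal Rates under Dependent Microstructure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-frequency estimators of the leverage effect take it for granted that volatility reacts to a return at once. This paper asks how precisely prices alone reveal *when* it reacts. We slide the two spot volatility windows of a leverage estimator together and maximize over the displacement. From $n$ observations on a fixed interval, this locates an unknown response delay with error $O_p(n^{-1})$ without noise, and $O_p(n^{-1/2})$ under dependent, non-Gaussian noise with four moments. These are the fourth powers of the rates $n^{-1/4}$ and $n^{-1/8}$ available for the size of the effect. A matching lower bound shows that the rates are optimal, including at all intermediate noise levels. The estimation error converges stably to the location of the maximum of a two-sided Gaussian random walk. This yields a feasible confidence interval for the delay and a rate-optimal test of instantaneous leverage.

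## 1 Introduction

Falling prices tend to be followed by rising volatility (Black, 1976; Christie, 1982). This description of the leverage effect involves two quantities: the size of the response and the time it takes. Continuous-time models usually set the second to zero, by letting one Brownian increment move the price and its volatility simultaneously.

High-frequency inference has accordingly concentrated on size. The covariation $\langle X,\sigma^2\rangle$ can be estimated at rate $n^{-1/4}$ without microstructure noise and $n^{-1/8}$ with it (Wang and Mykland, 2014; Aït-Sahalia et al., 2017). Xiong, Chen and Wang (2025) accommodate dependent, non-Gaussian noise by combining many scales and shifting the two spot volatility windows away from the central return. Their revision (2026) reaches $n^{-1/8}$ under such noise, and Chen et al. (2026) treat rough volatility. One feature of the shifted windows stands out: a shift of a few observations leaves the noise-free limit distribution unchanged. It is tempting to conclude that timing on so fine a scale is invisible, particularly since spot volatility is usually measured over windows of about $\sqrt n$ observations.

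In this paper, we show that the opposite is true. We move both windows in the *same* direction and treat the displacement as a parameter. As a function of the displacement, the estimator traces a tent whose apex lies at the response delay. With sampling interval $\Delta_n$ and noise level $\varsigma_n$, the apex can be located to within

$$r_n=\Delta_n+\varsigma_n\sqrt{\Delta_n},\tag{1}$$

and no estimator has a better rate. Without noise, the reaction of a latent process is therefore timed to a bounded number of observations. If the response is gradual, the same estimator locates the median response time.

The explanation lies in the cross-correlogram of returns and squared returns. Each lag pools the whole sample and has a signal-to-noise ratio of order one, and errors at different lags are asymptotically independent. The delay is thus a change point *along the lag axis*. The main technical difficulty is that the correlogram multiplies returns by future volatility, which may depend nonlinearly on those returns. We control the resulting anticipating sums with a discrete form of Young's (1936) inequality.

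Our second contribution is feasible inference. We obtain the limit law and a confidence interval of length $O_p(r_n)$, for both noise-free data and noise of fixed size. The interval needs no separate estimates of the noise moments.

The closest theoretical work concerns lead–lag between two *observed* prices. Hoffmann, Rosenbaum and Yoshida (2013) maximize a shifted covariation, an idea that we borrow, and nearly attain the rate $\Delta_n$. Koike (2016) finds the local rate $r_n^{3/2}$ for two Brownian motions under Gaussian noise. Neither result applies when one process is the latent volatility of the other. Küchler and Kutoyants (2000) estimate a delay in the drift from a long record. Lagged volatility responses appear in the models of Bouchaud, Matacz and Potters (2001) and Arriojas et al. (2007), and lagged return–volatility correlations are studied empirically by Bollerslev, Litvinova and Tauchen (2006) and Itkin (2026). We know of no earlier rate, lower bound or limit law for the response time under high-frequency asymptotics. Once the problem is reduced to a change point, we follow Hinkley (1970), Siegmund (1988) and Eichinger and Kirch (2018).

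Section 2 sets out the model and the estimator. Section 3 gives the rate, the lower bound and the limit theorem. Section 4 treats confidence intervals and the size of a delayed effect, and Section 5 concludes. All proofs are in the appendix.

## 2 Methodology

### 2.1 Model Settings

The data are $Y_i=X_{i\Delta_n}+\varepsilon_i$ for $i=0,\dots,n$, where $\Delta_n=T/n$. Write $\Delta_pY_i=Y_{i+p}-Y_i$. We fix a known upper bound $\bar\theta\in(0,T)$ on the delay and set $T'=T-\bar\theta$.

**Assumption 1 (Underlying processes).** On $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, let $W$ and $B$ be independent Brownian motions, with $B$ possibly multivariate, and let

$$U_t=U_0+\int_0^ta_s\,ds+\int_0^tf_s\,dW_s+\int_0^tg_s\,dB_s,\qquad V_t=V_0+\int_0^ta'_s\,ds+\int_0^tg'_s\,dB_s .$$

Put $U_t=U_0$ for $t<0$. For a nonnegative $C^2$ function $F$,

$$X_t=X_0+\int_0^t\sigma_s(\mu_s\,ds+dW_s),\qquad \sigma_t=\sqrt{F(A_t)},\qquad A_t=\Big(\int U_{t-u}\,\pi_n(du),\;V_t\Big).$$

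The processes $\mu,a,a',g,g'$ are adapted, càdlàg and locally bounded, and $f$ is an Itô process with locally bounded coefficients. The *response distribution* $\pi_n$ is a nonrandom probability measure on $[\theta_n,\theta_n+s_n]\subset[0,\infty)$, with $\theta_n\to\theta\in[0,\bar\theta)$ and $s_n\to0$. Almost surely, $c_t:=F(U_{t-\theta},V_t)$ is positive on $[0,T]$, and the *delayed leverage effect*

$$L=\int_0^{T'}\partial_1F(U_t,V_{t+\theta})\sqrt{c_t}\,f_t\,dt\tag{2}$$

is nonzero.

**Assumption 2 (Noise).** We have $\varepsilon_i=\varsigma_n\chi_i$, where $\varsigma_n\ge0$ is a bounded nonrandom sequence. The sequence $(\chi_i)$ is centered, strictly stationary and independent of $\mathcal F$, with $\mathbb E\chi_0^4<\infty$. It is $q$-dependent: $(\chi_i)_{i\le j}$ is independent of $(\chi_i)_{i>j+q}$ for every $j$.

**Remark 1.** The main case is a fixed delay, $\pi_n=\delta_\theta$, for which $\sigma^2=c$. If also $\theta=0$ and $\sigma=U+V$, we recover the model of Xiong, Chen and Wang, with $L=\langle X,\sigma^2\rangle_{T'}$. Letting $\pi_n$ vary covers delays comparable to the sampling interval, as well as gradual responses. The function $F$ and all coefficients are unknown. The price remains a semimartingale whatever the delay.

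### 2.2 Estimators and the Robustness to Noise

#### 2.2.1 Multi-Scale Returns

Divide the sample into $N=\lfloor n/H\rfloor$ blocks of duration $h=H\Delta_n$. Within block $i=0,\dots,N-1$, combine $M$ concentric returns:

$$R_i=\frac H{M^2}\sum_{p=1}^M\Delta_{2p-1}Y_{iH+M-p}=\int w(t/h-i)\,dX_t+e_i .\tag{3}$$

Here $e_i$ collects the noise. The weight $w$ equals $HM^{-2}\min(j,2M-j)$ on $((j-1)/H,\,j/H]$ for $1\le j<2M$, and is zero elsewhere. For the choices of $H$ below, it is a probability density on $[0,1]$, so $R_i$ is a pre-averaged return in the sense of Jacod et al. (2009). Define

$$\psi_n=\int_0^1 w^2=\frac{H(2M^2+1)}{3M^3},\qquad Q_i=\frac{R_i^2}{\psi_nh},\qquad \lambda_n=\frac{\mathbb Ee_0^2}{\psi_nh}.$$

Thus $Q_i$ is a one-block proxy for $\sigma^2+\lambda_n$.

#### 2.2.2 The Sliding Leverage Estimator

Let $k$ be a window size, $\bar m=\lfloor\bar\theta/h\rfloor$ and $I=\{k,\dots,N-\bar m-k-1\}$. To skip lag zero, put $\iota(l)=l$ for $l\ge1$ and $\iota(l)=l-1$ for $l\le0$. Define the correlogram and the sliding estimator by

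$$C_l=\sum_{i\in I}R_i\,Q_{i+\iota(l)},\qquad \widehat L(m)=\frac1k\sum_{l=m+1}^{m+k}(C_l-C_{l-k}),\qquad 0\le m\le\bar m .\tag{4}$$

Each return is multiplied by the difference of two spot variance estimates whose windows meet $m$ blocks later. When $M=H=1$, $\widehat L(0)$ is the untruncated estimator of Aït-Sahalia et al. (2017) on $[0,T']$. We estimate the delay by

$$\widehat\theta=h\,\widehat m,\qquad \widehat m=\text{the smallest maximizer of }|\widehat L(m)|.$$

We also use the set of near-maximizers

$$\mathcal M(x)=\big\{m:\ k\big(|\widehat L(\widehat m)|-|\widehat L(m)|\big)\le x\big\},\qquad x\ge0 .$$

**Assumption 3.** One of the following holds:

(a) $\varsigma_n=0$ and $M=H=1$;

(b) $2M+q\le H=O(M)$, $r_n=O(h)$ and $h\to0$.

In addition, $k=\lfloor N^b\rfloor$ for some $b\in(1/2,1)$, and the window length $\omega=kh$ satisfies $s_n=o(\omega)$.

The choice $M=\lceil r_n/\Delta_n\rceil$, $H=2M+q$ gives $h\asymp r_n$. If $M\to\infty$, one may take $H=2M+\lceil\sqrt M\rceil$ without knowing $q$.

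The unused observations at the end of each block make the $e_i$ independent. Together with the omission of lag zero, this plays the role of the outward shift of Xiong, Chen and Wang, and it preserves their unbiasedness with respect to noise.

**Proposition 1.** *Under Assumptions 1–3, $\mathbb E(\widehat L(m)\mid\mathcal F)$ equals the same statistic computed from $X$, and*

$$\max_{0\le m\le\bar m}\Big|\widehat L(m)-L\Big(1-\frac{|mh-\theta_n|}{\omega}\Big)_+\Big|\xrightarrow{p}0 .$$

**Remark 2.** At $m=0$, the proposition describes the ordinary leverage estimator. Its limit is unaffected by delays much shorter than its window, and it reports no leverage when the delay exceeds the window. The kink at the apex comes from the sharp inner edges of the two windows. A taper, as used for estimating size in Xiong, Chen and Wang (2026), would round it off.

## 3 Main Results

### 3.1 Rate of Convergence

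Proposition 1 locates the delay to within a small fraction of a window. The next theorem improves this to a bounded number of blocks.

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Fix $\epsilon\in(0,1/2]$, and let $\theta_n^-\le\theta_n^+$ be points of $[\theta_n,\theta_n+s_n]$ with*

$$\pi_n\big([0,\theta_n^-)\big)\le\tfrac12-\epsilon,\qquad \pi_n\big((\theta_n^+,\infty)\big)\le\tfrac12-\epsilon .$$

*Then, for every $x\ge0$,*

$$\max_{m\in\mathcal M(x)}\operatorname{dist}\big(mh,\,[\theta_n^-,\theta_n^+]\big)=O_p(h).$$

*In particular, if $\pi_n=\delta_{\theta_n}$ and $h\asymp r_n$, then*

$$\widehat\theta-\theta_n=O_p\big(\Delta_n+\varsigma_n\sqrt{\Delta_n}\big).$$

There is no logarithmic loss, although the search runs over a number of lags of order $1/h$. The table sets the two basic cases beside the corresponding orders for the size of the effect.

| | Error for the size | Usual spot volatility window | Error for the delay |
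|---|---|---|---|
| No noise | $n^{-1/4}$ | $n^{-1/2}$ | $n^{-1}$ |
| Noise of fixed size | $n^{-1/8}$ | $n^{-1/4}$ | $n^{-1/2}$ |

### 3.2 Lower Bound

The rate cannot be improved even when the response distribution is the only unknown. Let $W^1,W^2$ be independent Brownian motions and let $0<|\kappa|<1$. Let $\varphi$ be a bounded $C^2$ function with $\inf\varphi>0$ and with $\varphi'$ positive and bounded. Consider

$$X_0=0,\qquad dX_t=\sigma_t\big(\kappa\,dW^1_t+\sqrt{1-\kappa^2}\,dW^2_t\big),\qquad \sigma_t=\varphi\Big(\int W^1_{(t-u)_+}\,\pi(du)\Big),\tag{5}$$

with independent standard normal $\chi_i$. This model has the form required by Assumptions 1 and 2, with $U=W^1$, $f=\kappa$, $V=0$ and $L\ne0$. Let $P^n_\pi$ denote the law of the data, and write $P^n_\theta$ when $\pi=\delta_\theta$.

**Theorem 2.** *There is a constant $K$, depending only on $\varphi$, $\kappa$ and $T$, such that for all $n$, all $\varsigma_n\ge0$ and all probability measures $\pi,\pi'$ on $[0,T]$,*

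$$\mathrm{KL}(P^n_\pi\,\|\,P^n_{\pi'})\le K\,\frac{\mathsf W_1(\pi,\pi')}{r_n},$$

*where $\mathsf W_1$ is the Wasserstein distance. Consequently, for any $\theta\in[0,\bar\theta)$, any $x>0$ and all large $n$, every estimator $\widetilde\theta$ satisfies*

$$\max_{\vartheta\in\{\theta,\ \theta+2xr_n\}}P^n_\vartheta\big(|\widetilde\theta-\vartheta|\ge xr_n\big)\ge\frac{1-\sqrt{Kx}}2 .$$

*If $\theta_n=o(r_n)$, the total variation distance between $P^n_0$ and $P^n_{\theta_n}$ tends to zero.*

### 3.3 Limit Theorem

**Assumption 4.** We have $\pi_n=\delta_{\theta_n}$. In case (b) of Assumption 3, moreover, $M\to\infty$, $H/M\to2$ and $\lambda_n\to\lambda\in[0,\infty)$.

For example, if $\varsigma_n=\varsigma$ and $M\sim\alpha_0\sqrt n$, then $\lambda=3\varsigma^2(\alpha_0^2T)^{-1}\sum_{|j|\le q}\mathbb E\chi_0\chi_j$.

In case (a), set $\lambda=0$, $\psi=1$ and $w_\infty=1$ on $[0,1]$. In case (b), set $\psi=4/3$ and $w_\infty(x)=4\min(x,1-x)$. Let $\Phi$ be the distribution function of $S_1-S_2$, where $S_1,S_2$ are independent with densities $w_\infty$ and $w_\infty^2/\psi$. Thus $\Phi(-1)=0$, $\Phi(0)=1/2$ and $\Phi(1)=1$. Finally, put

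$$\tau^2=2\psi\int_0^{T'}(c_t+\lambda)(c_{t+\theta}+\lambda)^2\,dt,\qquad m_n=\lfloor\theta_n/h\rfloor .$$

**Theorem 3.** *Suppose that Assumptions 1–4 hold, that $m_n\to m_\infty\in\{0,1,\dots,\infty\}$, and that $\theta_n/h-m_n\to\gamma\in[0,1]$. Let $(Z_j)_{j\in\mathbb Z}$ be independent standard normal variables, independent of $\mathcal F$. Define $S(0)=0$ and*

$$S(j)-S(j-1)=|L|\big(1-2\Phi(j-\gamma)\big)+\sqrt6\,\tau Z_j,\qquad j\in\mathbb Z .$$

*Then, $\mathcal F$-stably in law,*

$$\widehat m-m_n\longrightarrow\operatorname*{arg\,max}_{j\ge-m_\infty}S(j).$$

**Remark 3.** The parameter $\gamma$ records where the delay falls within a block, and $m_\infty$ records its distance from zero. Every subsequence has a further subsequence along which both limits exist. The skewness and kurtosis of the noise do not enter the limit.

## 4 Practical Aspects: Intervals and Size

### 4.1 A Feasible Confidence Interval

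For $\alpha\in(0,1)$, define

$$\widehat\tau^2=\frac12\sum_{i\in I}R_i^2\big(Q_{i+\widehat m+2}-Q_{i+\widehat m+1}\big)^2,\qquad \widehat x=\frac{3\widehat\tau^2}{|\widehat L(\widehat m)|}\log\frac2\alpha,$$

$$\mathrm{CI}=\big[\,h(\min\mathcal M(\widehat x)-1),\ \ h(\max\mathcal M(\widehat x)+2)\,\big].$$

The added blocks at the two ends remove the need to know $\gamma$.

**Theorem 4.** *Under Assumptions 1–4, $\widehat\tau^2\xrightarrow{p}\tau^2$,*

$$\liminf_{n\to\infty}\mathbb P(\theta_n\in\mathrm{CI})\ge1-\alpha,\qquad\text{and}\qquad\sup_{u\in\mathrm{CI}}|u-\theta_n|=O_p(h).$$

*Hence the test that rejects instantaneous leverage when $0\notin\mathrm{CI}$ has asymptotic level at most $\alpha$, and its power tends to one whenever $\theta_n/h\to\infty$.*

Assumption 4 permits $h\asymp r_n$ when $\varsigma_n=0$ or $\varsigma_n/\sqrt{\Delta_n}\to\infty$. In these cases the test has the optimal detection rate, by Theorem 2.

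For a sense of scale, take the Heston parameters used by Xiong, Chen and Wang (2025): volatility of variance $0.5$ and correlation $-0.7$. Freeze the variance at $0.04$ and assume no noise. The drift of $S$ then reaches the 95% threshold after $3\tau^2\log(40)/L^2\approx7/T'$ sampling intervals, with $T'$ in years. This figure comes from the limit formula, not from a simulation.

### 4.2 The Size of a Delayed Effect

Once the delay has been located, a shorter window recovers $L$.

**Corollary 1.** *Suppose that Assumptions 1–3 hold with $\pi_n=\delta_\theta$ and $h\asymp r_n$. Let $\widehat L'$ be the statistic (4) recomputed with window size $k'=\lfloor\sqrt N/\log N\rfloor$. Then*

$$\widehat L'(\widehat m)-L=O_p\big(r_n^{1/4}\sqrt{\log n}\big).$$

An unknown delay therefore costs at most a factor $\sqrt{\log n}$ relative to the familiar rates $n^{-1/4}$ and $n^{-1/8}$.

## 5 Conclusion

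Displacing the spot volatility windows, a device introduced to control noise, also measures the response time of volatility. Prices determine that time at the optimal rate $\Delta_n+\varsigma_n\sqrt{\Delta_n}$, far finer than the windows themselves, so instantaneous leverage is a testable assumption. Our optimality claims concern rates, not constants. We have not treated jumps, decided whether the logarithm in Corollary 1 is needed, or carried out a simulation or empirical study.

# Appendix

## S1 Technical Proofs

### S1.1 Preliminary Results

Throughout, $K$ is a constant that may change from line to line, $\|\cdot\|_p$ is the $L^p$ norm, and $J$ is an interval of integers. We begin with three reductions.

*Localization.* Stop the coefficients before they leave a large ball. Replace $F$ by a function that is bounded, bounded away from zero, has bounded first and second derivatives, and agrees with $F$ on a large compact subset of $\{F>0\}$. Since $A_t\to(U_{t-\theta},V_t)$ uniformly, the modified model agrees with the original for large $n$ outside an event of arbitrarily small probability. We may therefore assume that all coefficients are bounded, and argue on $\{L\neq0\}$. For every $p\ge1$,

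$$\|A_t-A_s\|_p+\|\sigma_t-\sigma_s\|_p+\|f_t-f_s\|_p\le K_p|t-s|^{1/2}.\tag{S1}$$

*Drift.* Girsanov's theorem removes $\mu$ through an equivalent change of measure whose density is $\mathcal F$-measurable and does not depend on $n$. The other drifts stay bounded and the noise is unaffected. Tightness, convergence in probability and stable convergence are all preserved, so we take $\mu=0$.

*Noise.* The $e_i$ are i.i.d. and independent of $\mathcal F$. Without changing any joint law, realize each $e_i$ as the same function of $W'_{(i+1)h}-W'_{ih}$, where $W'$ is a Brownian motion independent of $\mathcal F$. Put $\mathcal G_j=\mathcal F_{jh}\vee\sigma(W'_s:s\le jh)$.

Split $e_i$ into $q+1$ sums of independent terms. The Marcinkiewicz–Zygmund inequality and $r_n=O(h)$ give $\|e_i\|_4\le K\varsigma_n/\sqrt M\le K\sqrt h$. Define

$$\bar c_j=\frac1{\psi_n}\int_0^1\sigma^2_{(j+y)h}\,w(y)^2\,dy,\qquad \eta_j=Q_j-\bar c_j-\lambda_n .$$

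Both $R_j$ and $\eta_j$ are $\mathcal G_{j+1}$-measurable, and

$$\mathbb E(R_j\mid\mathcal G_j)=\mathbb E(\eta_j\mid\mathcal G_j)=0,\qquad \mathbb E(R_j^4\mid\mathcal G_j)\le Kh^2,\qquad \mathbb E(\eta_j^2\mid\mathcal G_j)\le K.\tag{S2}$$

In particular, Burkholder's inequality gives $\|\sum_{i\in J}R_i\|_4\le K\sqrt{|J|h}$.

The first lemma requires no adaptedness, so it applies to weights that depend on the future.

**Lemma S1.** *Suppose that, for all $J\subset I$ and $i,j\in I$,*

$$\Big\|\sum_{i\in J}x_i\Big\|_4\le K_1\sqrt{|J|h},\qquad\|y_i\|_{12}\le K_2,\qquad\|y_i-y_j\|_{12}\le K_2\sqrt{|i-j|h}.$$

*Then $\|\sum_{i\in I}x_iy_i\|_3\le KK_1K_2\log N$.*

*Proof.* Cut $I$, from the left, into intervals $J$ of length $2^r$, the last possibly shorter. Set $\Sigma_r=\sum_Jy_{\min J}\sum_{i\in J}x_i$, so that $\Sigma_0$ is the sum of interest.

The difference $\Sigma_r-\Sigma_{r+1}$ has at most $N/2^r$ terms. Each is an increment of $y$ over $2^r$ steps times a sum of at most $2^r$ consecutive $x_i$. By Hölder's inequality, each has $L^3$ norm at most $K_1K_22^rh$. Hence $\|\Sigma_r-\Sigma_{r+1}\|_3\le K_1K_2T$. At $r=\lceil\log_2N\rceil$ there is one interval, and $\|\Sigma_r\|_3\le K_1K_2\sqrt T$. ∎

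**Lemma S2.** *Let $Z$ be the martingale part of $U$ or $V$, with $Z_t=0$ for $t\le0$. Let $s'<s\le s'+2\omega$ be real numbers with $ih+s\le T$ for $i\in I$, and put*

$$\beta_i=\int_{ih+s'}^{ih+s}w(t/h-i)\,d\langle X,Z\rangle_t .$$

*Then, for all $J\subset I$,*

$$\Big\|\sum_{i\in J}\big\{R_i(Z_{ih+s}-Z_{ih+s'})-\beta_i\big\}\Big\|_4\le K\sqrt{\omega|J|h}.$$

*Proof.* Given $\mathcal F$, the terms $e_i(Z_{ih+s}-Z_{ih+s'})$ are independent and centered. Their $L^4$ norms are at most $K\sqrt{h\omega}$, so Burkholder's inequality gives the bound for their sum.

For the latent part, let $X^i_t=\int_0^tw(u/h-i)\,dX_u$ and $Z^i_t=\int_0^t1_{(ih+s',\,ih+s]}\,dZ$. Integration by parts gives

$$\sum_{i\in J}(X^i_TZ^i_T-\beta_i)=\int_0^T\sum_{i\in J}Z^i_t\,w(t/h-i)\,dX_t+\int_0^T\sum_{i\in J(t)}X^i_t\,dZ_t,$$

where $J(t)=\{i\in J:ih+s'<t\le ih+s\}$. By the Burkholder–Davis–Gundy and Minkowski inequalities, an integral of $\phi$ against $X$ or $Z$ has squared $L^4$ norm at most $K\int\|\phi_t\|_4^2\,dt$.

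The first integrand has at most one nonzero term at each time. Its squared norm is at most $K\omega$, and it vanishes outside a set of length $|J|h$. The second has squared norm at most $K|J(t)|h$, and $\int|J(t)|\,dt\le2\omega|J|$. ∎

Let $G(x)=\int_{-\infty}^xw$ and $\Phi_n(x)=\psi_n^{-1}\int_0^1G(x+y)w(y)^2\,dy$. Then $\Phi_n$ is nondecreasing, equals $0$ for $x\le-1$, and equals $1$ for $x\ge1$. Define

$$\Pi_l=\int\Phi_n\big(\iota(l)-u/h\big)\,\pi_n(du),\qquad \xi_l=\sum_{i\in I}R_i\,\eta_{i+\iota(l)},\qquad L_n=\int_0^{T'}\partial_1F(A_{t+\theta_n})\,\sigma_tf_t\,dt .$$

Note that $L_n\to L$ almost surely. The next lemma is the change-point representation.

**Lemma S3.** *Let the window size be any sequence $k\ge2$ with $\omega=kh\to0$ and $s_n\le\omega$. For $1\le l\le\bar m+k$,*

$$C_l-C_{l-k}=L_n(\Pi_l-\Pi_{l-k})+(\xi_l-\xi_{l-k})+\rho_l,\qquad \|\rho_l\|_3\le K\sqrt\omega\log N.\tag{S3}$$

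*Moreover, for every interval $J$ of lags,*

$$\mathbb E\Big(\sum_{l\in J}\xi_l\Big)^2\le K|J|,\qquad \mathbb E\max_{J'\subset J}\Big(\sum_{l\in J'}\xi_l\Big)^2\le K|J|\log^2(2|J|),\tag{S4}$$

*where the maximum is over subintervals.*

*Proof.* **The error terms.** If all $l\in J$ are positive, then

$$\sum_{l\in J}\xi_l=\sum_j\eta_j\sum_{l\in J:\ j-l\in I}R_{j-l}.$$

The inner sum is $\mathcal G_j$-measurable, with second moment at most $K|J|h$. By (S2), the outer sum is a martingale with second moment at most $KN|J|h\le K|J|$. If all $l\in J$ are nonpositive, apply the same argument to $\sum_iR_i\sum_{l\in J}\eta_{i+\iota(l)}$. A general $J$ splits into these two cases.

The maximal bound is the Rademacher–Menshov argument. Any subinterval is a disjoint union of at most two dyadic intervals from each of $O(\log(2|J|))$ levels. Apply Cauchy–Schwarz, and then sum the first bound over all dyadic intervals.

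**Reduction of the signal.** Put $P(v)=\sum_{i\in I}R_i\sigma^2_{ih+v}$. By the definition of $\eta_j$,

$$C_l=\lambda_n\sum_{i\in I}R_i+\xi_l+\frac1{\psi_n}\int_0^1P\big(h(\iota(l)+y)\big)\,w(y)^2\,dy .$$

The first term does not depend on $l$. For $v'<v\le v'+2\omega$, write $D(u)=G((v-u)/h)-G((v'-u)/h)$. It suffices to prove, uniformly in such $v$ and $v'$, that

$$\Big\|P(v)-P(v')-L_n\int D(u)\,\pi_n(du)\Big\|_3\le K\sqrt\omega\log N.\tag{S5}$$

**Linearization.** Let $A_{(i)}=A_{ih+v'}$ and $\delta_i=A_{ih+v}-A_{(i)}$. Split $\delta_i=\delta_i^{\rm m}+\delta_i^{\rm d}$ according to the martingale and drift parts of $U$ and $V$. With $\Gamma(z,\delta)=F(z+\delta)-F(z)-\nabla F(z)\cdot\delta$, we have

$$P(v)-P(v')=\sum_{i\in I}R_i\,\nabla F(A_{(i)})\cdot\delta_i^{\rm m}+\sum_{i\in I}R_iy_i,\qquad y_i=\Gamma(A_{(i)},\delta_i)+\nabla F(A_{(i)})\cdot\delta_i^{\rm d}.$$

Since $\nabla^2F$ is bounded, $|\Gamma|\le K|\delta|^2$, and the gradient of $\Gamma$ in $(z,\delta)$ is bounded by $K|\delta|$. By (S1),

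$$\|\delta_i\|_p\le K\sqrt\omega,\qquad\|A_{(i)}-A_{(j)}\|_p+\|\delta_i-\delta_j\|_p\le K\sqrt{|i-j|h}.$$

Also $|\delta_i^{\rm d}|\le K\omega$ and $|\delta_i^{\rm d}-\delta_j^{\rm d}|\le K\min(\omega,|i-j|h)\le K\sqrt{\omega|i-j|h}$. Thus Lemma S1 applies to $\sum R_iy_i$ with $K_1=K$ and $K_2=K\sqrt\omega$. This sum is $O(\sqrt\omega\log N)$ in $L^3$.

**The linear term.** We have $\langle X,V\rangle=0$ and $d\langle X,U\rangle_t=\sigma_tf_t\,dt$. Put

$$\beta_i(u)=\int_{ih+v'-u}^{ih+v-u}w(t/h-i)\,\sigma_tf_t\,dt .$$

By Lemma S2 and Minkowski's inequality in $u$, each coordinate of $R_i\delta_i^{\rm m}-\big(\int\beta_i\,d\pi_n,\ 0\big)$ satisfies the first hypothesis of Lemma S1 with $K_1=K\sqrt\omega$. The coordinates of $\nabla F(A_{(i)})$ satisfy the other two with $K_2=K$. Hence, up to $O(\sqrt\omega\log N)$ in $L^3$,

$$P(v)-P(v')=\int\sum_{i\in I}\partial_1F(A_{(i)})\,\beta_i(u)\,\pi_n(du).$$

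If $v\le u$ or $v'\ge u+h$, then $D(u)$ and all $\beta_i(u)$ vanish. For any other $u$ in the support of $\pi_n$, we have $|v'-\theta_n|\le3\omega$. Then (S1) gives, in every $L^p$,

$$\partial_1F(A_{(i)})=\partial_1F(A_{ih+\theta_n})+O(\sqrt\omega),\qquad\beta_i(u)=h\,\sigma_{ih}f_{ih}\,D(u)+O(h^{3/2}).$$

The blocks in $I$ cover $[0,T']$ up to length $O(\omega)$. Comparing the Riemann sum with its integral, again by (S1), shows that the inner sum is $L_nD(u)+O(\sqrt\omega)$ in $L^3$. This proves (S5). ∎

### S1.2 Proof of Proposition 1

Let tildes denote statistics computed from $X$. For $i\ne j$, independence of $e_i$ and $e_j$ gives $\mathbb E(R_iQ_j\mid\mathcal F)=\widetilde R_i(\widetilde Q_j+\lambda_n)$. The term $\lambda_n\sum_{i\in I}\widetilde R_i$ cancels in (4), which proves unbiasedness.

The sequence $\Pi_l$ differs from $1\{l>\theta_n/h\}$ at no more than $s_n/h+3=o(k)$ indices. Therefore, uniformly in $m$,

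$$\frac1k\sum_{l=m+1}^{m+k}(\Pi_l-\Pi_{l-k})=\Big(1-\frac{|m-\theta_n/h|}k\Big)_++o(1).$$

Cover the lags by $O(N/k)$ intervals of length at most $2k$, so that every run of $k$ consecutive lags lies in one of them. Fix $x>0$. By (S4), the probability that the average of $\xi_l$ over some run exceeds $x$ in absolute value is at most

$$Kx^{-2}Nk^{-2}\log^2N,$$

which tends to zero because $b>1/2$. By (S3) and Minkowski's inequality, the corresponding probability for $|\rho_l|$ is at most

$$Kx^{-3}(N/k)\,\omega^{3/2}\log^3N\le Kx^{-3}\sqrt\omega\log^3N,$$

which tends to zero because $b<1$. Since $L_n\to L$, the result follows. ∎

### S1.3 Proof of Theorem 1

It suffices to argue on $\{L>L_0\}$ for an arbitrary constant $L_0>0$, as $\{L<-L_0\}$ is symmetric. By Proposition 1, outside an event of vanishing probability, the following hold:

- $L_n>L_0$;
- $\mathcal M(x)$ lies in the range $|m-\theta_n/h|\le k/2$;
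- $\widehat L$ is positive on that range.

For $l\ge1$ in that range and $n$ large, $\Pi_{l+k}=1$ and $\Pi_{l-k}=0$. Thus (S3) gives

$$k\big(\widehat L(l)-\widehat L(l-1)\big)=L_n(1-2\Pi_l)+\zeta_l+\rho_{l+k}-\rho_l,\qquad \zeta_l=\xi_{l+k}-2\xi_l+\xi_{l-k}.\tag{S6}$$

Let $m^+=\lceil\theta_n^+/h\rceil$. For $l>m^+$, we have $\Pi_l\ge\pi_n([0,\theta_n^+])\ge\frac12+\epsilon$. So, for $m^++d$ in the range,

$$k\big(\widehat L(m^++d)-\widehat L(m^+)\big)\le-2\epsilon L_0d+E_d,$$

where

$$E_d=\Big|\sum_{l=m^++1}^{m^++d}\zeta_l\Big|+\sum_{l=m^++1}^{m^++d}\big(|\rho_l|+|\rho_{l+k}|\big).$$

Group the values of $d$ into ranges $2^{r-1}<d\le2^r$. Apply (S4) with Chebyshev's inequality to the first part of $E_d$, and (S3) with Markov's inequality to the second. For $d_0\ge2$ this gives

$$\mathbb P\big(E_d>\epsilon L_0d\ \text{ for some }d_0\le d\le k\big)\le K\sum_{r:\,2^r\ge d_0}r^22^{-r}+K\sqrt\omega\log^2N,$$

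with $K$ depending on $\epsilon$ and $L_0$. The bound tends to zero as $n\to\infty$ and then $d_0\to\infty$.

Outside this event, if $d\ge d_0>x/(\epsilon L_0)$, then $k(\widehat L(m^+)-\widehat L(m^++d))>x$. Hence $m^++d\notin\mathcal M(x)$.

On the left, let $m^-=\lfloor\theta_n^-/h\rfloor-1$. There is nothing to prove if $m^-<0$. Otherwise $\Pi_l\le\pi_n([0,\theta_n^-))\le\frac12-\epsilon$ for $l\le m^-$. Summing (S6) backwards from $m^-$ excludes $m^--d$ for $d\ge d_0$ in the same way. ∎

### S1.4 Proof of Theorem 2

Let $\sigma$ and $\sigma'$ correspond to $\pi$ and $\pi'$, built from the same $W^1$, and put $d=\mathsf W_1(\pi,\pi')$. An optimal coupling, Jensen's inequality and the Lipschitz property of $\varphi$ give

$$\sup_t\mathbb E(\sigma_t-\sigma'_t)^2\le Kd.\tag{S7}$$

The observation $Y_0$ is independent of the others, and its law does not involve $\pi$. Given $W^1$, the vector $(Y_1,Y_2-Y_1,\dots,Y_n-Y_{n-1})$ is Gaussian with mean $\nu$ and covariance $\Sigma=\mathsf D+\varsigma_n^2\mathsf T$. Here $\mathsf D$ is diagonal,

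$$\nu_j=\kappa\int_{(j-1)\Delta_n}^{j\Delta_n}\sigma_t\,dW^1_t,\qquad \mathsf D_{jj}=(1-\kappa^2)\int_{(j-1)\Delta_n}^{j\Delta_n}\sigma_t^2\,dt,$$

and $\mathsf T$ is tridiagonal with diagonal $(1,2,\dots,2)$ and off-diagonal entries $-1$. As in Gloter and Jacod (2001), we use the explicit spectrum of the noise covariance. The eigenvalues of $\mathsf T$ are

$$4\sin^2\frac{(2j-1)\pi}{2(2n+1)}\ge\frac{4j^2}{9n^2},\qquad j=1,\dots,n .$$

Put $c_*=(1-\kappa^2)\inf\varphi^2$ and $\Sigma_0=c_*\Delta_n\,\mathrm{Id}+\varsigma_n^2\mathsf T$. Both $\Sigma$ and $\Sigma'$ lie between $\Sigma_0$ and $K\Sigma_0$. Moreover,

$$\Delta_n\operatorname{tr}\Sigma_0^{-1}\le\sum_{j=1}^n\Big(c_*+\frac{4\varsigma_n^2j^2}{9n^2\Delta_n}\Big)^{-1}\le K\min\Big(n,\frac{n\sqrt{\Delta_n}}{\varsigma_n}\Big)\le\frac K{r_n}.\tag{S8}$$

Revealing $W^1$ can only increase the divergence. Therefore

$$2\,\mathrm{KL}(P^n_\pi\|P^n_{\pi'})\le\mathbb E\big[(\nu-\nu')^\top\Sigma_0^{-1}(\nu-\nu')\big]+\mathbb E\sum_j(z_j-1-\log z_j),$$

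where the $z_j\in[1/K,K]$ are the eigenvalues of $\Sigma'^{-1}\Sigma$.

The coordinates of $\nu-\nu'$ are orthogonal martingale increments, with second moments at most $Kd\Delta_n$ by (S7). The first expectation is thus at most $Kd\,\Delta_n\operatorname{tr}\Sigma_0^{-1}$.

For the second, let $\mathsf E=\mathsf D-\mathsf D'$. Then

$$\sum_j(z_j-1-\log z_j)\le K\operatorname{tr}\big(\Sigma'^{-1}\mathsf E\,\Sigma'^{-1}\mathsf E\big)\le\frac K{\Delta_n}\sum_j\mathsf E_{jj}^2\,(\Sigma_0^{-1})_{jj}.$$

Since $\mathbb E\,\mathsf E_{jj}^2\le Kd\Delta_n^2$, the second expectation obeys the same bound as the first. Now (S8) proves the divergence inequality.

By Pinsker's inequality, $P^n_\theta$ and $P^n_{\theta+2xr_n}$ are within $\sqrt{Kx}$ in total variation. The events $\{|\widetilde\theta-\vartheta|<xr_n\}$ for these two values of $\vartheta$ are disjoint, which gives the risk bound. The last assertion also follows from Pinsker's inequality. ∎

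### S1.5 Proof of Theorem 3

We use the following case of Jacod and Shiryaev (2003, Theorem IX.7.28). Let $x_j$ be square-integrable, $\mathcal G_{j+1}$-measurable random vectors with $\mathbb E(x_j\mid\mathcal G_j)=0$. Suppose that for every $t$, with sums over $jh\le t$ and convergence in probability:

1. $\sum\mathbb E(x_jx_j^\top\mid\mathcal G_j)\to\mathsf V_t$, where $\mathsf V$ is continuous and adapted;
2. $\sum\mathbb E(|x_j|^21_{\{|x_j|>\epsilon\}}\mid\mathcal G_j)\to0$ for every $\epsilon>0$;
3. $\sum\mathbb E\big(x_j(Z_{(j+1)h}-Z_{jh})\mid\mathcal G_j\big)\to0$ when $Z$ is $W$, $W'$, or a bounded martingale orthogonal to both.

Then $\sum_jx_j$ converges stably to a conditionally centered Gaussian vector with covariance $\mathsf V_T$.

We also need two elementary facts.

**(U)** If the $z_j$ are $\mathcal G_{j+1}$-measurable and uniformly integrable over $j$ and $n$, then $h\sum_{jh\le t}\big(z_j-\mathbb E(z_j\mid\mathcal G_j)\big)\to0$ in $L^1$. This follows by truncation and orthogonality.

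**(W)** Suppose that $\sum_j\mathbb E|z_j|\le K$ and $\sum_{jh\le t}z_j\xrightarrow{p}\int_0^tz(s)\,ds$ for every $t$. If $\max_j|y_j-y(jh)|\xrightarrow{p}0$ for a continuous process $y$, then $\sum_{jh\le t}z_jy_j\xrightarrow{p}\int_0^tz(s)y(s)\,ds$. This follows by approximating $y$ uniformly by step functions, and needs no adaptedness.

**Lemma S4.** *Under Assumptions 1–4, let $l^1,\dots,l^d$ be nonrandom sequences of lags, distinct for each $n$, with $l^ah\to\theta$ for each $a$. Then $(\xi_{l^1},\dots,\xi_{l^d})$ converges stably to $\tau(Z_1,\dots,Z_d)$. Moreover, $\sum_{i\in I}R_i^2\eta^2_{i+\iota(l^a)}\xrightarrow{p}\tau^2$ for each $a$.*

*Proof.* Passing to subsequences, assume that each $\iota(l^a)$ has constant sign. A negative sign forces $\theta=0$. Put $\bar R_j=R_j/\sqrt h$, and write $\xi_l=\sum_jx_j(l)$, where

$$x_j(l)=\begin{cases}\sqrt h\,\bar R_{j-\iota(l)}\,\eta_j\,1\{j-\iota(l)\in I\},&\iota(l)>0,\\[2pt] \sqrt h\,\eta_{j+\iota(l)}\,\bar R_j\,1\{j\in I\},&\iota(l)<0.\end{cases}$$

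Each term has an *earlier factor*, which is $\mathcal G_j$-measurable, and a *later factor*, which has conditional mean zero.

**Local approximation.** Define

$$R_j^\circ=h^{-1/2}\Big(\sigma_{jh}\int w(t/h-j)\,dW_t+e_j\Big),\qquad \eta_j^\circ=\frac{(R_j^\circ)^2}{\psi_n}-\sigma_{jh}^2-\lambda_n .$$

By (S1), the variables $\mathbb E((\bar R_j-R_j^\circ)^4\mid\mathcal G_j)$ and $\mathbb E((\bar c_j-\sigma^2_{jh})^2\mid\mathcal G_j)$ are $O(h)$ in every $L^p$. A union bound shows that their maxima over $j$ tend to zero in probability. By Cauchy–Schwarz, so does $\max_j\mathbb E((\eta_j-\eta_j^\circ)^2\mid\mathcal G_j)$.

By $q$-dependence, the third and fourth cumulants of $e_j/\sqrt h$ are $O(M^{-1/2})$ and $O(M^{-1})$. They are zero in case (a). Hence, uniformly in $j$,

$$\operatorname{Cov}\big((\bar R_j,\eta_j)\mid\mathcal G_j\big)=\begin{pmatrix}\psi(c_{jh}+\lambda)&0\\0&2(c_{jh}+\lambda)^2\end{pmatrix}+o_p(1).\tag{S9}$$

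**Lindeberg condition.** Write $\chi_i$ as a centered bounded function of $\chi_i$ plus a centered remainder of small $L^4$ norm. By the Marcinkiewicz–Zygmund inequality, the corresponding parts of $e_j/\sqrt h$ are bounded in $L^8$ and small in $L^4$, respectively. So $e_j^4/h^2$ is uniformly integrable.

The variable $e_j$ is independent of $\mathcal G_j$, and the latent part of $\bar R_j$ has bounded conditional moments of all orders. Therefore, for $z=\bar R_j$ or $z=\eta_j$, the quantity $\mathbb E(z^21_{\{|z|>y\}}\mid\mathcal G_j)$ has a nonrandom bound, uniform in $j$ and $n$, that vanishes as $y\to\infty$.

If a product exceeds $y^2$ in absolute value, one of its two factors exceeds $y$. Conditioning on $\mathcal G_j$ then shows that $x_j(l)^2/h$ is uniformly integrable. This gives condition 2.

**Predictable quadratic variation.** The sum $\sum_{jh\le t}\mathbb E(x_j(l)x_j(l')\mid\mathcal G_j)$ is $h$ times a sum of products of earlier factors, each weighted by an entry of (S9). There are three cases.

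- If $\iota(l)$ and $\iota(l')$ have opposite signs, the entry is uniformly $o_p(1)$, so the sum tends to zero.
- If they are distinct with the same sign, the products have the form $\bar R_i\bar R_{i+p}$ or $\eta_i\eta_{i+p}$ with $p\ge1$. These are martingale differences with bounded second moments. Their partial sums, multiplied by $h$, tend to zero, and (W) gives the limit zero.
- If $l=l'$, apply (U) and (S9) to the squared earlier factors, and then (W). For a positive lag the limit is
$$2\psi\int_0^{(t-\theta)_+\wedge T'}(c_s+\lambda)(c_{s+\theta}+\lambda)^2\,ds .$$
For a negative lag the limit is the same, because $\theta=0$.

This proves condition 1, with $\mathsf V_T=\tau^2\,\mathrm{Id}$. Applying (U) to $x_j(l)^2/h$ also proves the last assertion of the lemma.

**Predictable quadratic covariation.** By martingale representation for $e_j$ and $e_j^2$, and by Itô's formula, each later factor is a square-integrable stochastic integral over block $j$ with respect to $(W,W')$. So condition 3 holds exactly for martingales orthogonal to $W$ and $W'$.

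For $Z\in\{W,W'\}$, the sum in condition 3 is $h$ times a sum of earlier factors. Each is weighted by the conditional covariance of the later factor with $(Z_{(j+1)h}-Z_{jh})/\sqrt h$. Up to a uniform $o_p(1)$, we may compute this weight from $R_j^\circ$ or $\eta_j^\circ$. For $Z=W$ it is then $\sigma_{jh}$ or $0$. For $Z=W'$ it is a bounded nonrandom number that does not depend on $j$. The partial sums of the earlier factors, multiplied by $h$, tend to zero in $L^2$. Hence (W) gives condition 3. ∎

To prove the theorem, set

$$S_n(j)=k\big(|\widehat L(m_n+j)|-|\widehat L(m_n)|\big).$$

By Proposition 1, for each fixed $j\ge-m_\infty$, $\widehat L(m_n+j)$ has the sign of $L$ with probability tending to one. Now use (S6) with $l=m_n+j\ge1$. Since $\Phi_n\to\Phi$ uniformly, $\Pi_{m_n+j}\to\Phi(j-\gamma)$. The $\rho$ terms vanish in probability.

For $j$ in a fixed finite set, the lags $m_n+j$ and $m_n+j\pm k$ are eventually all distinct. By Lemma S4, the $\zeta_{m_n+j}$ converge stably to conditionally independent $\mathcal N(0,6\tau^2)$ variables. Multiplication by the sign of $L$ does not change their conditional law. Thus the finite-dimensional distributions of $S_n$ converge stably to those of $S$.

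The walk $S$ tends to $-\infty$ in both directions and its increments have continuous laws, so its maximizer over $j\ge-m_\infty$ exists and is almost surely unique. By Theorem 1, $\widehat m-m_n$ is tight. Apply the continuous mapping theorem on $|j|\le j_0$, and then let $j_0\to\infty$. ∎

### S1.6 Proofs of Theorem 4 and Corollary 1

**The variance estimator.** Since $\widehat m-m_n$ is tight, it suffices to prove consistency with $\widehat m$ replaced by $m=(m_n+j)_+$, for each fixed $j$. We have $\max_i|\bar c_{i+1}-\bar c_i|\to0$ and $\sum_iR_i^2=O_p(1)$. So, by the triangle inequality for $\widehat\tau$, we may replace $Q$ by $\eta$.

After expanding the square, the two sums of squares each tend to $\tau^2$ by Lemma S4. The cross terms $\bar R_i^2\,\eta_{i+m+1}\,\eta_{i+m+2}$ are martingale differences. They are uniformly integrable, being dominated by the two squares, so their contribution vanishes by (U). Hence $\widehat\tau^2\xrightarrow{p}\tau^2$.

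By Proposition 1, it follows that

$$\widehat x\xrightarrow{p}x_\alpha:=\frac{3\tau^2}{|L|}\log\frac2\alpha .$$

Since $\mathcal M(x)$ increases with $x$, Theorem 1 gives $\sup_{u\in\mathrm{CI}}|u-\theta_n|=O_p(h)$.

**Coverage.** Passing to subsequences, assume that the limits in Theorem 3 exist. If $\theta_n\notin\mathrm{CI}$, then either $\min\mathcal M(\widehat x)\ge m_n+2$ or $\max\mathcal M(\widehat x)\le m_n-2$.

In the first case, $\widehat m\ge m_n+2$ and $S_n(\widehat m-m_n)-S_n(1)>\widehat x$. In the second, $\widehat m\le m_n-2$ and $S_n(\widehat m-m_n)-S_n(-1)>\widehat x$. Tightness and stable convergence therefore give

$$\limsup_n\mathbb P(\theta_n\notin\mathrm{CI})\le\mathbb P\Big(\sup_{j\ge1}S(j)-S(1)\ge x_\alpha\Big)+\mathbb P\Big(\sup_{j\le-1}S(j)-S(-1)\ge x_\alpha\Big).$$

Given $\mathcal F$, each term concerns a random walk that starts at zero and has $\mathcal N(-|L|,6\tau^2)$ steps. The exponential of $|L|/(3\tau^2)$ times this walk is a martingale with mean one. By Doob's maximal inequality, each conditional probability is at most

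$$\exp\Big(-\frac{|L|\,x_\alpha}{3\tau^2}\Big)=\frac\alpha2 .$$

The assertions about the test follow from the coverage and distance bounds. This proves Theorem 4. ∎

**Size.** Under the conditions of Corollary 1, $L_n=L$ and $s_n=0$, so Lemma S3 applies with window size $k'$. For each fixed $j$, it gives

$$\widehat L'\big((m_n+j)_+\big)-L=O_p\Big(\frac1{k'}+\frac1{\sqrt{k'}}+\sqrt{k'h}\,\log N\Big)=O_p\big(N^{-1/4}\sqrt{\log N}\big).$$

Since $\widehat m-m_n$ is tight and $N\asymp1/r_n$, Corollary 1 follows. ∎
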